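# The Space–Time Trade-off of Materializing Marginal Tables in Low-Width Junction Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A junction tree answers a query on a Bayesian network quickly when the query variables share a clique. Other queries are commonly accelerated by materializing additional marginal tables. Earlier work studies how to select these tables. We ask how much any selection can achieve.

We answer this for exact queries on a fixed number $k\ge3$ of variables, in networks with $n$ binary variables and width $w$ at most a small constant times $\log n$. With a budget of $n^\sigma$ table entries, the optimal expected arithmetic cost, for the worst network and workload, is $\Theta(4^wk/\sigma)$ if $1<\sigma<\lceil k/2\rceil$ and $\Theta(2^w)$ if $\lceil k/2\rceil<\sigma<k$. For $0<\sigma<1$ it is $k\,8^wn^{1-\sigma}$, up to a logarithmic factor. The lower bounds use no complexity assumption. They allow arbitrary overlapping marginal tables, subtraction and division at query time, and advance knowledge of the workload. When $4^w\le\log n/\log\log n$ and the space is $n\,\mathrm{polylog}\,n$, we also prove the bound $\Omega(4^w)$ on the worst-case query time of every deterministic data structure with $O(\log n)$-bit words.

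## 1 Introduction

A Bayesian network describes a joint distribution compactly, and its main use is to supply the probabilities of events involving a few variables. The junction-tree algorithm [1] prepares for such queries by storing the marginal distribution of each clique. If the tree has width $w$ and the variables are binary, a query inside one clique costs $O(2^w)$ operations. A query spread over distant cliques may require a pass over the whole tree.

Kanagal and Deshpande [2] reduce this cost with *shortcut potentials*, which are additional marginal tables that let messages skip parts of the tree. Ciaperoni, Aslay, Gionis and Mathioudakis [3] select shortcut potentials for a given workload and space budget. Their optimization is restricted to disjoint shortcuts, and they leave a principled treatment of overlaps open.

Behind these methods lies a more basic question: *what query cost can a given budget buy?* A shortcut between two separators can have $4^w$ entries, so using it doubles the exponent of the width. One might hope that better tables, or a better way of combining them, would make all queries on a few variables as cheap as in-clique queries.

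We show that this requires about $n^{\lceil k/2\rceil}$ table entries for $k$-variable queries, and we determine the optimal cost on both sides of that threshold. For fixed $k\ge3$ and $\sigma$, and width at most a small constant times $\log n$, the cost for the worst network and workload is as follows.

| Budget $n^\sigma$ | Optimal expected cost of a query |
|---|---|
| $0<\sigma<1$ | $k\,8^w n^{1-\sigma}$, within a factor $O(\log n)$ |
| $1<\sigma<\lceil k/2\rceil$ | $\Theta(4^w k/\sigma)$ |
| $\lceil k/2\rceil<\sigma<k$ | $\Theta(2^w)$ |
| $\sigma>k$ | $\Theta(1)$ |

For ten-variable queries, for example, $n^{4.9}$ entries improve the worst-case cost by only a constant factor over $O(n2^w\log n)$ entries.

Our contributions are the following.

- We formulate materialization with no restriction on which marginal tables are stored or on how their entries are combined arithmetically (Section 3).
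- We prove the lower bounds in the table (Sections 4.1–4.3). The main step shows that a query computed from few stored entries must vanish to high order on a large set of network parameters.
- We give materializations that achieve the upper bounds on every junction tree, without knowing the workload (Sections 4.4–4.5).
- For very small widths and near-linear space, we extend the $4^w$ bound to arbitrary deterministic data structures (Section 4.6). It holds already for three variables, whereas two-variable queries cost $O(2^w)$.

## 2 Related Work

The closest works are those on shortcut potentials [2, 3] and on materializing the intermediate factors of variable elimination [4]. More recently, Heng et al. [5] accelerate queries on few variables by decomposing and pruning the network. Logarithmic-time inference under updates was developed by Delcher et al. [6] and Sümer et al. [7], also at the price of a larger exponent in the width. These works analyze particular methods. The hardness results of [3] concern finding the best shortcuts, not the query cost that remains afterwards. We know of no earlier lower bound on that cost for arbitrary marginal tables.

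In database theory, Zhao et al. [8] give a general framework for trading the size of materialized views against answering time, and Deeds et al. [9] study working space for sum-product queries. Both give upper bounds. Lower bounds for related problems typically rest on conjectures about set disjointness [10].

Our upper bounds combine standard tools: preprocessing for products along tree paths [11, 12], centroids, and heavy paths [13]. The main novelty is in the lower bounds. Using derivatives to bound the number of real values needed to evaluate a function goes back to Abelson [14]. We borrow from Kumar [15] and Chatterjee et al. [16] the idea of measuring the dimension of a set of multiple zeros while disregarding lower-degree terms. They use double zeros, which in our setting give only $2^w$. The bound $4^w$ comes from zeros of order three or more. Gesmundo [17] studies the singularities of iterated matrix products, and Pepin Lehalleur and Rimányi [18] determine the dimension of the set of matrix tuples with zero product. We prove the simple estimate that we need.

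Section 4.6 uses cell sampling [19], which Larsen [20] applied to polynomial evaluation, together with the kernel extraction familiar from work on sunflowers [21].

## 3 Problem formulation

We first fix notation, and then define the cost model and state the main theorem. Logarithms are in base two.

### 3.1 Background on junction trees

**Bayesian networks.** We consider networks on a set $X$ of $n$ binary variables. Each variable has a conditional probability table given its parents in a directed acyclic graph, and the joint distribution is the product of these tables.

**Junction trees.** A junction tree $T$ has at most $n$ nodes, each carrying a clique $X_v\subseteq X$. Every variable lies in some clique together with its parents, and the nodes containing a given variable form a subtree. The width is $\max_v|X_v|-1$. The tree is calibrated, so all *clique tables* $\Pr(X_v)$ are available. We use the standard Markov property: given $X_v$, the variables in different components of $T-v$ are mutually independent.

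**Queries.** A $k$-query specifies a set $q$ of $k$ variables and values $x_q$, and asks for $\Pr(x_q)$. A *workload* is a probability distribution on $k$-queries.

### 3.2 Problem statement

**Materializations.** A materialization is any family of subsets $A\subseteq X$, called *scopes*. For each scope, the full marginal table $\Pr(A)$ is stored. The size of the materialization is $\sum_A2^{|A|}$, and clique tables are not charged. Every collection of shortcut potentials, overlapping or not, is a materialization.

**Cost of a query.** A *plan* reads entries of clique tables and materialized tables. It computes the exact answer from them and the constants $0,1$ by a sequence of operations $+,-,\times,\div$, never dividing by zero. Its cost is the number of reads plus the number of operations. The cost of a query is that of its cheapest plan.

Only work on probabilities is counted, and finding the plan is free. Both the materialization and the plans may be chosen with full knowledge of the network. The lower bounds therefore cover every choice of pivot or elimination order, as well as adaptive algorithms.

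**Problem 1 (Optimal trade-off).** For a network with a junction tree and a workload, consider the least expected query cost over all materializations of size at most $K$. Determine its supremum $C(n,w,k,K)$ over networks on $n$ binary variables, junction trees of width at most $w$, and workloads of $k$-queries.

**Theorem 1.** *Fix an integer $k\ge3$, put $h=\lceil k/2\rceil$, and fix a real $\sigma>0$ with $\sigma\notin\{1,h,k\}$. There are $\delta>0$ and $n_0$ such that, for $n\ge n_0$ and $5\le w\le\delta\log n$, the value $C=C(n,w,k,n^\sigma)$ satisfies the following, with absolute hidden constants.*

- *(a) If $\sigma<1$, then $C=\Omega(k\,8^wn^{1-\sigma}/\log n)$ and $C=O(k\,8^wn^{1-\sigma}\log n)$.*
- *(b) If $1<\sigma<h$, then $C=\Theta(4^wk/\sigma)$.*
- *(c) If $h<\sigma<k$, then $C=\Theta(2^w)$.*
- *(d) If $\sigma>k$, then $C=\Theta(1)$.*

## 4 Complexity and algorithms

We prove the lower bounds first. They count only the entries read, so they remain valid if arithmetic is free. We then describe the materializations and deduce Theorem 1.

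### 4.1 A family of hard networks

Let $w\ge5$ and $d=2^{w-4}$. We build a chain of blocks acting on a register of $w-4$ bits. When a block is not observed, it acts by a fixed invertible matrix. Observing a single bit of the block makes it act by a matrix with $d^2$ free entries, although all cliques have only $O(d)$ states.

**The chain network.** Let $L$ be a positive multiple of $d$, let $2\le m\le n/(5L)$, and put $\varepsilon=1/m$. Take a cyclic Gray code $\gamma_0=0,\gamma_1,\gamma_2,\dots$ on $\{0,1\}^{w-4}$. It has period $d$, visits every word once per period, and changes one bit per step.

The register starts with the uniform distribution $\pi$ and passes through $m$ blocks. A block receives the register $H_0$ and draws a flag $Z_0$, equal to $1$ with probability $\varepsilon$. Let $Y_0$ denote the constant $0$. Step $t=1,\dots,L$ creates three variables.

1. The bit $B_t$ is the exclusive-or of $Z_{t-1}$ and the register bit at the position where $\gamma_{t-1}$ and $\gamma_t$ differ. It replaces that bit, giving the register $H_t$.
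2. If $Z_{t-1}=0$, then $Z_t=0$. Otherwise $Z_t=0$ with probability $1/(L-t+1)$.
3. If $(Z_{t-1},Z_t)=(1,0)$, then $Y_t=1$ with probability $\theta_t(H_t)$. Otherwise $Y_t=Y_{t-1}$.

The block passes $H_L$ on, and its *output* is $Y_L$. Block $j$ has its own vector $\theta^j$ of $Ld$ parameters $\theta^j_t(y)$.

The sets $H_{t-1}\cup\{B_t,Z_{t-1},Z_t,Y_{t-1},Y_t\}$, taken in order, form a junction tree of width at most $w$. There are at most $5Lm\le n$ variables, and we pad with independent fair bits.

If $Z_0=0$, the register is unchanged and the output is $0$. If $Z_0=1$, the flag drops at a uniform time $t\in\{1,\dots,L\}$, and $H_L=H_0\oplus\gamma_t$. With $J$ the all-ones matrix, every block thus has the invertible transition matrix
$$G=(1-\varepsilon)I+\frac{\varepsilon}{d}J .$$
Requiring the output of block $j$ to be $1$ replaces $G$ by
$$M_j[x,y]=\Pr(H_L=y,\,Y_L=1\mid H_0=x)=\frac{\varepsilon}{L}\sum_{\substack{1\le t\le L\\ \gamma_t=x\oplus y}}\theta^j_t(y).$$
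The linear map $\theta^j\mapsto M_j$ is onto the space of $d\times d$ matrices, and it is bijective when $L=d$.

**The workload.** Choose $k$ blocks $j_1<\dots<j_k$ uniformly, and ask for the probability that all their outputs are $1$. The answer is
$$f=\pi^{\mathsf T}G^{e_1}M_{j_1}G^{e_2}M_{j_2}\cdots G^{e_k}M_{j_k}\mathbf 1,\tag{1}$$
where $e_i=j_i-j_{i-1}-1$ and $j_0=0$.

A table *touches* a block if its scope contains one of the $Y$-variables of that block. A clique table touches at most one block. A query is *$s$-scattered* if no stored table touches more than $s$ of its blocks.

**Lemma 2.**

- *(i) Every entry of a marginal table is a polynomial in the parameters with rational coefficients. It is affine in each $\theta^j$, and it depends only on the blocks that the table touches.*
- *(ii) Let $1\le s<k\le m$. For any materialization of size at most $K$, a random query is $s$-scattered with probability at least $1-K(k/m)^{s+1}$.*

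*Proof.* The joint distribution of the register bits and flags is rational and involves no parameter. Given these variables, the $Y$-variables of block $j$ are determined by at most one coin, whose bias is a coordinate of $\theta^j$. Different blocks use independent coins. This gives (i).

A table touching $a$ blocks has at least $2^a\ge\binom a{s+1}$ entries. Hence at most $K$ sets of $s+1$ blocks are touched by a common table. A random query contains a given such set with probability at most $(k/m)^{s+1}$. This gives (ii). ∎

**Generic parameters.** In Sections 4.2 and 4.3 we choose all parameters in $(0,1)$ and algebraically independent over $\mathbb Q$. Almost every choice has this property.

Suppose a plan computes $f$ from entries $g=(g_1,\dots,g_\ell)$. Keeping track of numerators and denominators gives polynomials $P,Q$ over $\mathbb Q$ such that
$$f\cdot Q(g)=P(g),\qquad Q(g)\neq0,\tag{2}$$
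at the chosen parameters. By algebraic independence, the equation is a polynomial identity. We fix the blocks outside the query at their chosen values and regard the parameters of the $k$ query blocks as complex variables. Then (2) still holds as a statement about polynomials. If the query is $s$-scattered, each $g_i$ has degree at most $s$ by Lemma 2(i).

Irrational parameters are only a convenience. There are finitely many plans of bounded cost, and a plan that is not an identity is correct only on a proper algebraic subset of the parameter space. Rational parameters avoiding these subsets give the same bounds on cost.

### 4.2 Lower bounds for superlinear budgets

For a polynomial $f$ on $\mathbb C^N$, let $\Sigma_r(f)$ be the set of points where $f$ and all its partial derivatives of order less than $r$ vanish. We use three standard facts about dimension [22].

- A nonempty set defined by $\ell$ polynomial equations in $\mathbb C^N$ has dimension at least $N-\ell$.
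- A projective variety of dimension $e\ge1$ meets every hyperplane in dimension at least $e-1$.
- The $a\times b$ matrices of rank $\rho$ have codimension $(a-\rho)(b-\rho)$.

**Lemma 3.** *Let $f$ be homogeneous of degree $k\ge1$, and let $g_1,\dots,g_\ell$ have degree at most $s$, where $s\ge1$. Suppose that $f\cdot Q(g)=P(g)$ for polynomials $P,Q$, with $Q(g)$ not identically zero. Then, for $r=\lceil k/s\rceil$,*
$$\ell\ \ge\ \operatorname{codim}\Sigma_r(f).$$

*Proof.* Choose $x^*$ with $Q(g(x^*))\ne0$. Put $c=g(x^*)$ and $V=\{x\in\mathbb C^N:g(x)=c\}$. Then $\dim V\ge N-\ell$. If $\dim V=0$, then $\ell\ge N$, and we are done because $0\in\Sigma_r(f)$. Assume $\dim V\ge1$.

Let $R$ be the Taylor polynomial of $P/Q$ at $c$, up to degree $r-1$. Near every point of $V$, the polynomial $f-R(g)$ equals a convergent power series in $g-c$ with no terms of degree below $r$. Hence $\partial^\alpha(f-R(g))$ vanishes on $V$ whenever $|\alpha|<r$.

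We have $\deg R(g)\le s(r-1)<k$. So for $|\alpha|<r$, the derivative $\partial^\alpha f$ is either zero or the top-degree part of a polynomial vanishing on $V$. Such top-degree parts vanish where the projective closure of $V$ meets the hyperplane at infinity. That intersection has dimension at least $\dim V-1$. The cone over it has dimension at least $\dim V\ge N-\ell$ and lies in $\Sigma_r(f)$. ∎

The next lemma shows that a zero of order three of a matrix product already imposes quadratically many conditions.

**Lemma 4.** *Let $u,v\in\mathbb C^d$ be nonzero, and let $F=u^{\mathsf T}W_1\cdots W_kv$, a polynomial in the entries of $k$ matrices of size $d\times d$. For $3\le r\le k$,*
$$\operatorname{codim}\Sigma_r(F)\ \ge\ (r-2)\,\frac{d(d+1)}2 .$$

*Proof.* We first show that, for any $a\ge1$, the condition $W_1\cdots W_a=0$ has codimension at least $d(d+1)/2$. Split its solutions into finitely many sets according to the ranks $\rho_i$ of $W_1\cdots W_i$, where $d=\rho_0\ge\rho_1\ge\dots\ge\rho_a=0$.

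Given $W_1,\dots,W_{i-1}$, the action of $W_i$ on the row space of their product is an arbitrary $\rho_{i-1}\times d$ matrix. Requiring it to have rank $\rho_i$ has codimension $(\rho_{i-1}-\rho_i)(d-\rho_i)$. Each set therefore has codimension at least
$$\sum_{i=1}^a(\rho_{i-1}-\rho_i)(d-\rho_i)\ \ge\ \sum_{i=1}^a\ \sum_{t=d-\rho_{i-1}+1}^{d-\rho_i}t\ =\ \frac{d(d+1)}2 .$$

Now take a point of $\Sigma_r(F)$. Let at most $r-1$ of its matrices vary and keep the others fixed. The resulting polynomial has degree less than $r$ and vanishes to order $r$ at a point, so it is identically zero.

Scan $W_2,\dots,W_{k-1}$ from left to right. As soon as the product of the current interval is zero, close the interval and start a new one. Suppose that only $c\le r-3$ intervals are closed. Let $W_1$, $W_k$ and the last matrix of each closed interval vary. These are $c+2\le r-1$ matrices, and $F$ becomes
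$$u^{\mathsf T}U_0P_1U_1\cdots P_{c+1}U_{c+1}v,$$
where the $U_i$ vary and the $P_i$ are fixed nonzero matrices. (An empty product is the identity.) For a nonzero row vector $z$ and a nonzero matrix or column vector $P$, there is a $U$ with $zUP\ne0$. Choosing the $U_i$ from left to right thus makes the expression nonzero, a contradiction.

So every point of $\Sigma_r(F)$ has $r-2$ disjoint intervals with zero product. There are finitely many choices of intervals. Disjoint intervals involve disjoint variables, so their codimensions add. ∎

**Theorem 5.** *Let $k\ge3$, $w\ge5$ and $d=2^{w-4}$.*

- *(i) Let $s$ be an integer with $1\le s<k/2$, and let $m=\lfloor n/(5d)\rfloor\ge k$. If $K\le\frac12(m/k)^{s+1}$, then $C(n,w,k,K)\ge kd^2/(12s)$.*
- *(ii) Let $m=n-w\ge k$. If $K\le\frac12(m/k)^k$, then $C(n,w,k,K)\ge2^w$.*

*Proof.* (i) Use the chain network with $L=d$. The substitution $W_i=G^{e_i}M_{j_i}$ is an invertible linear change of variables that turns (1) into the polynomial of Lemma 4. Put $r=\lceil k/s\rceil$, so that $3\le r\le k$. By (2) and Lemmas 3 and 4, every plan for an $s$-scattered query reads at least
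$$(r-2)\frac{d^2}2\ \ge\ \frac{rd^2}6\ \ge\ \frac{kd^2}{6s}$$
entries. By Lemma 2(ii), at least half of the queries are $s$-scattered.

(ii) Here a simpler network suffices. Take a uniform register $H$ of $w$ bits and $m$ children $Y^j$, with $\Pr(Y^j=1\mid H=y)=\theta^j(y)$. The cliques $H\cup\{Y^j\}$ form a junction tree of width $w$. Treat each child as a block. Lemma 2 and identity (2) hold with the same proofs, and the answer to a query is
$$f=2^{-w}\sum_y\prod_{i=1}^k\theta^{j_i}(y).$$
Its first derivatives all vanish only if, for every $y$, at least two of the numbers $\theta^{j_i}(y)$ are zero. Hence $\operatorname{codim}\Sigma_2(f)\ge2\cdot2^w$. At least half of the queries are $(k-1)$-scattered, and Lemma 3 applies to them with $r=2$. ∎

The argument for (i) applies to each query separately, and so to any workload on the outputs. Unless a single stored table touches at least half of the blocks of a query, that query costs $\Omega(4^w)$.

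### 4.3 A lower bound for sublinear budgets

For small budgets we use long blocks. Most blocks then receive too few materialized entries to summarize them, and the plan must read a constant fraction of their clique tables.

**Theorem 6.** *Fix $k\ge3$ and $0<\sigma<1$, and let $K=n^\sigma$. For all sufficiently large $n$ and $5\le w\le(\sigma/5)\log n$,*
$$C(n,w,k,K)=\Omega\!\left(\frac{k\,8^wn}{K\log n}\right).$$

*Proof.* Use the chain network with
$$L=d\left\lfloor\frac{nd}{200K\log n}\right\rfloor,\qquad m=\left\lfloor\frac n{5L}\right\rfloor .$$
For large $n$ we have $L\ge d$ and $m\ge40K\log K/d^2\ge k$. Call a block *poor* if the materialized tables touching it have at most $d^2/4$ entries in total. Call a block of a query *inner* if it is neither the first nor the last.

*Claim.* A plan for a $1$-scattered query reads at least $dL/8$ clique entries in each poor inner block.

Fix such a block, and use the prefix sums $\eta_t(y)=\sum_{\tau\le t}\theta_\tau(y)$ as coordinates for its parameters. An entry of the clique table of step $t$ depends on at most two coordinates. Indeed, if $Z_{t-1}=1$, it is an affine function of a single $\theta_t(y)=\eta_t(y)-\eta_{t-1}(y)$. If $Z_{t-1}=0$, the step only copies variables, and the entry is an affine function of
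$$\Pr(H_{t-1}=y,\,Z_{t-1}=0,\,Y_{t-1}=1)=\frac{\varepsilon\,\eta_{t-1}(y)}{Ld}$$
for a single $y$.

For $1\le a<d$ and each $y$, form the class $\{\eta_t(y):t\equiv a\pmod d\}$. There are $d(d-1)\ge d^2/2$ disjoint classes, each of size $L/d$. Increasing one coordinate of class $(a,y)$ by one changes the matrix of the block in just two places. It adds $\varepsilon/L$ at position $(y\oplus\gamma_a,y)$ and subtracts $\varepsilon/L$ at $(y\oplus\gamma_{a+1},y)$. These changes are linearly independent across classes.

Suppose the plan reads fewer than $dL/8$ clique entries of the block. They involve fewer than $dL/4$ coordinates, so they exhaust fewer than $d^2/4$ classes. Pick an uninvolved coordinate from each remaining class. These coordinates span a space of dimension greater than $d^2/4$.

Since the query is $1$-scattered, each materialized entry touching the block is an affine function of this block alone. There are at most $d^2/4$ such entries, so some nonzero vector $\xi$ in our space changes none of them. Thus $g(x+\xi)=g(x)$ for all $x$, where $g$ lists all entries read. By (2), $f(x+\xi)=f(x)$ identically.

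However, $\xi$ changes the matrix of the block by a nonzero matrix. In (1), the products on its left and right range over all row and column vectors, because the block is inner. So $f(x+\xi)-f(x)$ is not identically zero. This proves the claim.

A materialized table touches at most $\log K$ blocks. Hence at most $4K\log K/d^2\le m/10$ blocks are not poor. By Lemma 2(ii), a query fails to be $1$-scattered with probability at most $K(k/m)^2\le k^2d^4/K\le1/10$. The expected number of blocks to which the claim applies is therefore at least
$$k-2-\frac k{10}-\frac k{10}\ \ge\ \frac{2k}{15}.$$
Different blocks have different cliques, so the expected cost is $\Omega(kdL)$, as required. ∎

### 4.4 Materializations that meet the bounds

Write $D=2^w$. In the next theorem, $O_k$ hides factors that depend only on $k$.

**Theorem 7.** *Let $k\ge2$ and $h=\lceil k/2\rceil$. Every junction tree of width at most $w$ has materializations with the following guarantees for all $k$-queries.*

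- *(i) For each integer $L\ge1$: size $O((n/L)D^2\log n)$ and cost $O(k(LD+D^2))$.*
- *(ii) For each integer $1\le a\le k$: size $O_k(n^{a+2}D^2)$ and cost $O(D^2k/a)$.*
- *(iii) Size $O_k(n^hD\log^2n)$ and cost $O(D)$.*

*Proof.* By duplicating cliques, make $T$ a rooted tree with $O(n)$ nodes and at most two children per node, in which each variable has its own leaf whose clique contains it. This needs no new tables. We identify variables with their leaves.

**Messages.** For $A\subseteq q$, define $\mu_{A,v}(x_v)=\Pr(x_A\mid x_v)$, omitting states of probability zero. If the table with scope $A\cup X_v$ is stored, this message costs $O(D)$. The Markov property gives two further rules.

*Product.* If no component of $T-v$ meets two of the disjoint sets $A_1,A_2,A_3$, then $\mu_{A_1\cup A_2\cup A_3,v}=\mu_{A_1,v}\,\mu_{A_2,v}\,\mu_{A_3,v}$. This costs $O(D)$.

*Transfer.* Let $u$ be a proper descendant of $v$, let $B$ lie in the subtree of $u$, and let $A$ lie outside it. Then
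$$\mu_{A\cup B,v}(x_v)=\sum_{x_u}\Pr(x_A,x_u\mid x_v)\,\mu_{B,u}(x_u).$$
This costs $O(D^2)$ if the table with scope $A\cup X_u\cup X_v$ is stored. If $A=\emptyset$ and $u$ is a child of $v$, it costs $O(D)$ without any extra table, by the usual summation onto the separator.

At any node $v$, the answer is $\sum_{x_v}\Pr(x_v)\mu_{q,v}(x_v)$, at a further cost of $O(D)$.

**Hubs.** Every tree with $O(n)$ nodes has sets $\mathrm{Hub}(u)\ni u$ of size $O(\log n)$ such that the path between any $u$ and $v$ contains a node of $\mathrm{Hub}(u)\cap\mathrm{Hub}(v)$. To construct them, add a centroid to the set of every node, delete it, and recurse on the components.

**Part (i).** Choose a residue class of depths modulo $L$ that contains $O(n/L)$ nodes, and call these nodes *stations*. Join each station to its ancestor $L$ levels above, if there is one, and construct hub sets in the resulting forest. Store the scope $X_u\cup X_z$ for every station $u$ and every hub $z$ of $u$. This has the stated size.

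A message can now travel from any node to any ancestor in fewer than $2L$ single-edge steps and at most two stored transfers. The transfers go from the first station on the path to the last, through a common hub. The subtree connecting the query leaves consists of at most $2k-2$ upward paths, joined at branching nodes where the product rule applies. The total cost is $O(k(LD+D^2))$.

**Part (ii).** Store all scopes $A\cup X_u\cup X_v$ with $|A|\le a$, allowing $u=v$.

Given a query, scan $T$ bottom-up. Mark a node when more than $a$ query leaves lie below it and not below an already marked node. This marks at most $k/a$ nodes. Add the root and close under lowest common ancestors, obtaining a set $U$ of $O(k/a)$ internal nodes.

Each component of $T-U$ contains at most $a$ query leaves. It has one marked node directly above it and at most one directly below it. Process $U$ bottom-up, computing at each node the message of all query leaves below it. The contribution of each child subtree is either read from a table or obtained by one stored transfer. Each node of $U$ thus costs $O(D^2)$.

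**Part (iii).** At each internal node, call a child with the largest subtree *heavy*, and the other child, if any, *light*. The *entry nodes* of a leaf $x$ are $x$ itself and those ancestors that have $x$ in the subtree of their light child. There are $O(\log n)$ of them. Let $\Lambda(x)$ be the union of their hub sets in $T$, so that $|\Lambda(x)|=O(\log^2n)$.

Store the scope $A\cup X_v$ in two cases:

- $|A|\le h-1$ and $v$ is any node;
- $|A|=h$ and $v\in\Lambda(x)$ for some $x\in A$.

This has the stated size. Given a query, let $v$ be the lowest node with more than $k/2$ query leaves in its subtree. Split $q$ into the part $A_1$ in the heavy subtree of $v$, the part $A_2$ in the light subtree, and the remainder $A_3$. Then $|A_1|,|A_2|\le k/2$ and $|A_3|\le h-1$.

Suppose $|A_1|\le h-1$. The node $v$ is an entry node of every leaf in $A_2$, so all three scopes $A_i\cup X_v$ are stored. The product rule gives the answer at cost $O(D)$.

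Otherwise $|A_1|=h=k/2$. Then $A_2$ is nonempty by the choice of $v$, and $A'=A_2\cup A_3$ has size $h$. Follow heavy edges down from $v$ to the first entry node $u$ of a leaf in $A_1$. All of $A_1$ lies in the subtree of $u$. Choose $z\in\mathrm{Hub}(u)\cap\mathrm{Hub}(v)$ on the path between $u$ and $v$. Both $A_1\cup X_z$ and $A'\cup X_z$ are stored, and no component of $T-z$ meets both $A_1$ and $A'$. The product rule at $z$ again gives cost $O(D)$. ∎

### 4.5 Putting the bounds together

*Proof of Theorem 1.* We have $D\le n^\delta$. Take $\delta$ small and $n_0$ large in terms of $k$ and $\sigma$. Then every strict inequality between exponents of $n$ below absorbs the powers of $D$, the logarithms and the factors depending on $k$.

(a) The lower bound is Theorem 6. For the upper bound, apply Theorem 7(i) with $L=\lceil c\,n^{1-\sigma}D^2\log n\rceil$, where $c$ is a large absolute constant.

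(b) For the lower bound, apply Theorem 5(i) with $s=\lfloor\sigma\rfloor$. Indeed, $1\le s\le h-1<k/2$ and $s\le\sigma<s+1$. For the upper bound, use Theorem 7(i) with $L=D$ if $\sigma\le3$. If $\sigma>3$, use Theorem 7(ii) with $a=\lceil\sigma\rceil-3$, which satisfies $a+2<\sigma$ and $a\ge\sigma/4$.

(c) Combine Theorems 5(ii) and 7(iii).

(d) Store all tables on $k$ variables. They have at most $(2n)^k$ entries in total, and each query takes one read. ∎

### 4.6 Relaxing the restriction to marginal tables

A system could store sketches or algebraic encodings instead of probabilities. For very small widths and near-linear space, this does not remove the factor $4^w$.

We use the cell-probe model. The network is encoded arbitrarily in $S$ cells of $b$ bits. The query algorithm reads cells adaptively, and only these probes are counted. The graph of the network is fixed and known to the algorithm.

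**Theorem 8.** *Let $w\ge5$, $S\ge n$ and $b=O(\log n)$, with $n$ sufficiently large. There is a graph on $n$ binary variables, with a junction tree of width at most $w$, for which the following holds. Suppose a deterministic data structure answers all $3$-queries within additive error $n^{-6}$, for every network on this graph whose conditional probabilities are ratios of integers at most $n$. Then its worst-case number of probes is*
$$\Omega\!\left(\min\left\{4^w,\ \frac{\log n}{\log\big((S/n)\log n\big)}\right\}\right).$$

*Proof.* Let $d$ be the largest power of two with $d\le2^{w-4}$ and $d^2\le\log n$. Put $E=d^2/4$, so that $E=\Omega(\min\{4^w,\log n\})$. Choose a prime $p$ between $n/(30d)$ and $n/(15d)$. Use the chain network with $d$ register states, $L=d$ and $m=3p$.

**Encoding polynomials.** Take any $p$ polynomials $\varphi_j$ of degree less than $E$ over $\mathbb F_p$, written as
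$$\varphi_j(i)=\sum_{0\le x,y<d/2}z^j_{xy}\,i^{x+yd/2},\qquad z^j_{xy}\in\{0,\dots,p-1\}.$$
Identify register states with pairs $(a,x)$, where $a\in\{0,1\}$ and $0\le x<d/2$. For $i\in\mathbb F_p$, with $0^0=1$, define
$$u_i(0,x)=\frac{i^x\bmod p}p,\qquad v_i(0,y)=\frac{i^{yd/2}\bmod p}p,\qquad u_i(1,x)=v_i(1,y)=0 .$$
Also define $\Delta_j[(a,x),(a',y)]=(-1)^{a+a'}z^j_{xy}$.

Since $L=d$, a block can realize $\varepsilon/d$ times any matrix with entries in $[0,1]$. Give the first $p$, the middle $p$ and the last $p$ blocks the matrices
$$\frac\varepsilon d\,\mathbf 1u_i^{\mathsf T},\qquad\frac\varepsilon{2d}\left(J+\frac{\Delta_j}p\right),\qquad\frac\varepsilon d\,v_i\mathbf 1^{\mathsf T},$$
respectively. All conditional probabilities are ratios of integers at most $n$.

Let $(j,i)$ be the query on the outputs of first block $i$, middle block $j$ and last block $i$. We have $GJ=JG=J$ and $G\Delta_j=\Delta_jG=(1-\varepsilon)\Delta_j$. By (1), the answer is $\alpha+\beta\nu$, where $\alpha$ and $\beta$ depend only on the query, and $\nu=p^2u_i^{\mathsf T}\Delta_jv_i$ is an integer congruent to $\varphi_j(i)$ modulo $p$. Moreover,
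$$\beta\ \ge\ \frac{\varepsilon^3(1-\varepsilon)^m}{2d^2p^3}\ \ge\ \frac1{216\,d^2p^6}\ >\ 2n^{-6}.$$
The reported answer therefore determines $\varphi_j(i)$.

**Sampling cells.** Let $\ell\ge1$ be the worst-case number of probes. We may assume $S\le n^2$ and $\ell\le E$, since otherwise the bound is immediate. Put $\rho=p/S$ and $\kappa=\ell/\rho\ge1$. Since $\ell/\rho^2\le(30(S/n)\log n)^2$, the theorem also follows unless
$$(\ell/\rho^2)^\ell\le p/(2E).\tag{3}$$
We assume (3) and prove that $\ell=\Omega(E)$.

Fix the input and an index $j$, and let $C_i$ be the set of cells probed by query $(j,i)$. Choose a set of cells $\Gamma_j$ that maximizes $\kappa^{|\Gamma|}\,|\{i:\Gamma\subseteq C_i\}|$ over all $\Gamma$. Put $I=\{i:\Gamma_j\subseteq C_i\}$ and $C_i'=C_i\setminus\Gamma_j$. Comparison with $\Gamma=\emptyset$ gives $|\Gamma_j|\le\ell$ and $|I|\ge p\kappa^{-\ell}$. By maximality, any set $U$ is contained in $C'_i$ for at most $|I|\kappa^{-|U|}$ indices $i\in I$.

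Let $R$ contain each cell independently with probability $\rho$, and define
$$W=\sum_{i\in I}\rho^{-|C'_i|}\,\mathbf 1[C'_i\subseteq R].$$
Then $\mathbb E[W]=|I|$, and
$$\mathbb E[W^2]=\sum_{i,i'\in I}\rho^{-|C'_i\cap C'_{i'}|}\le|I|\sum_{i\in I}\sum_{U\subseteq C'_i}(\rho\kappa)^{-|U|}\le|I|^2\left(1+\frac1\ell\right)^{\ell}\le e\,|I|^2 .$$
By the Paley–Zygmund inequality, $W\ge|I|/2$ with probability at least $1/(4e)>1/11$. In that event, the number of $i$ with $C_i\subseteq R\cup\Gamma_j$ is at least
$$\rho^\ell|I|/2\ \ge\ (p/2)(\rho^2/\ell)^\ell\ \ge\ E,$$
by (3).

Use the same sample $R$ for all $j$, and let $\mathcal J$ be the set of $j$ for which this event occurs. Then $\mathbb E[22|\mathcal J|-|R|]\ge p$. So some outcome has $|\mathcal J|\ge p/22$ and $|R|\le22|\mathcal J|$.

**Counting inputs.** Record the set $\mathcal J$, the polynomials with indices outside $\mathcal J$, and the addresses and contents of the at most $(\ell+22)|\mathcal J|$ cells in $R\cup\bigcup_{j\in\mathcal J}\Gamma_j$. This record determines the input. For $j\in\mathcal J$, simulate all queries $(j,i)$ and discard those that probe an unrecorded cell. At least $E$ evaluations of $\varphi_j$ remain, and they determine it.

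There are $p^{pE}$ inputs, so
$$p^{pE}\le\sum_{\mathcal J:\,|\mathcal J|\ge p/22}(S2^b+1)^{(\ell+22)|\mathcal J|}\,p^{(p-|\mathcal J|)E}.$$
If $(S2^b+1)^{\ell+22}\le2^{-23}p^E$, the right side is at most $2^p2^{-23p/22}p^{pE}<p^{pE}$, which is impossible. Hence $(\ell+22)\log(S2^b+1)>E\log p-23$. Both logarithms are $\Theta(\log n)$ and $\ell\ge1$, so $\ell=\Omega(E)$. ∎

In particular, if $4^w\le\log n/\log\log n$ and $S=n(\log n)^{O(1)}$, then three-variable queries need $\Omega(4^w)$ probes. This is the order of the cost achieved by Theorem 7(i) with $L=D$. For two variables, Theorem 7(iii) gives cost $O(2^w)$ with $O(n2^w\log^2n)$ entries.

## 5 Conclusions

For marginal tables over junction trees of low width, we have determined the worst-case relation between budget and exact query cost. The bounds are tight up to absolute constants for superlinear budgets away from the thresholds, and up to logarithmic factors for sublinear budgets. The doubled exponent of shortcut potentials is shared by every choice of marginal tables until the budget reaches about $n^{\lceil k/2\rceil}$.

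The lower bounds concern the hardest networks and workloads, so they leave room for large savings on particular instances, such as those reported in [3]. Three questions remain open. The threshold at $n^{\lceil k/2\rceil}$ is located only up to factors polynomial in $2^w$ and $\log n$, which matter for wide networks. For arbitrary encodings we have proved the $4^w$ bound only at very small widths. Finally, our bounds do not address inference with constant relative error.
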